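\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks
\title{A direct proof of the exact solution formula for quantum
filters under imperfect non-demolition measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a finite dimensional quantum system under imperfect homodyne
detection, with a Hermitian coupling operator that commutes with the
Hamiltonian. Ramadan, Amini and Mason expressed the state of its
quantum filter as an explicit function of time and of the integrated
measurement signal. We give a short proof of their theorem which works
on the nonlinear filter equation itself. Each entry of the state is a
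scalar stochastic exponential. The nonlinearity contributes the same
factor to all entries, and the trace determines this factor. The proof
uses no Zakai equation, invariant manifold, change of measure or
uniqueness theorem for the filter. It applies to every initial state,
without the linear independence assumption of the original argument.
\end{abstract}

\section{Introduction}
The state of a continuously monitored quantum system, conditioned on
the observations, obeys a nonlinear stochastic differential equation
known as the quantum filter equation \cite{BvHJ}. For an $n$-level
system it has $n^2-1$ real unknowns, so closed-form solutions are
valuable for simulation and for control. Quantum non-demolition (QND)
measurement is a basic case where such a solution is available.

For QND measurement with an imperfect detector, Ramadan, Amini and
Mason give the solution in \cite[Theorem III.2]{RAM}. They pass to the
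linear (Zakai) equation, write it in Stratonovich form, and show that
its vector fields are tangent to a parametrized manifold. Related
formulas with imperfect detection are obtained in \cite{SR} for a qubit
and in \cite{SER} in arbitrary dimension. For perfect detection, an
explicit candidate is checked by It\^o calculus in \cite{BBB,BH}. The
shortest route we know in the literature solves the Zakai equation
entry by entry and then returns to the nonlinear equation. It is
presented for perfect detection in \cite[Section 2.2]{BBJ}, and it
adapts readily to the imperfect case.

Here we prove the theorem of \cite{RAM} without passing to the Zakai
equation and back. The scalar formula that solves the entries of the
linear equation already applies to the entries of the nonlinear one.
After that, it only remains to expand a square and take a trace.

The idea has two close precedents. Adler, Brody, Brun and Hughston
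\cite{ABBH} treat pure states, with perfect detection and a coupling
operator proportional to the Hamiltonian. They write the state by means
of an exponential containing the running mean of the energy, and
re-express it through a drifted Wiener process. Benoist and Pellegrini
\cite[Theorem 1]{BP} write the diagonal entries of a QND filter as
stochastic exponentials in order to study their convergence. We claim
neither this device nor the solution formula as new. Our contribution
is to apply the device to all entries of a mixed state under imperfect
detection, where it proves the whole theorem at once.

Section~\ref{sec:system} fixes the model, and Section~\ref{sec:exact}
contains the theorem and its complete proof. Section~\ref{sec:disc}
compares the argument with earlier ones and derives well-posedness of
the QND filter from it. Section~\ref{sec:concl} concludes. The Appendix
concerns the separate error bound stated in \cite{RAM}.

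\textbf{Notation.} We write $A^\dagger$ for the adjoint of a matrix
$A$, $[A,B]=AB-BA$, and $\mathbb I$ for the identity. Given an
orthonormal basis $e_1,\dots,e_n$ of $\mathbb C^n$, the entries of $A$
are $A^{ab}=e_a^\dagger Ae_b$. The set of positive semidefinite
$n\times n$ matrices of trace one is denoted by $S$.

\section{System description}\label{sec:system}
Let $W$ be a real Wiener process on a filtered probability space
satisfying the usual conditions. Fix an efficiency $0<\eta\le1$, a
Hamiltonian $H=H^\dagger$ and a coupling operator $L$ on $\mathbb C^n$.
Throughout, we make the QND assumption of \cite[Section III]{RAM}:
\[
L=L^\dagger,\qquad [H,L]=0.
\]
The filter equation then reads
\begin{align}
d\rho_t={}&\Big(-i[H,\rho_t]+L\rho_tL
 -\tfrac12(L^2\rho_t+\rho_tL^2)\Big)dt\nonumber\\
&+\Big(\sqrt\eta\,(L\rho_t+\rho_tL)-m_t\rho_t\Big)dW_t,
\label{eq:filter}
\end{align}
where $m_t:=2\sqrt\eta\,\Tr(L\rho_t)$. The observation process is
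\begin{equation}
Y_t=W_t+\int_0^t m_u\,du.\label{eq:Y}
\end{equation}
By a solution we mean a continuous adapted $S$-valued process that
satisfies \eqref{eq:filter} in the It\^o sense and starts from a given
$\rho_0\in S$.

\section{Exact solution}\label{sec:exact}
We first recall the parametrization of \cite{RAM}. Write
\[
L=\sum_{k=1}^K\lambda_kP_k,\qquad H=\sum_{j=1}^D\beta_jQ_j,
\]
where the coefficients are real, each of the two families consists of
mutually orthogonal Hermitian projectors, and $[P_k,Q_j]=0$. Neither
family is required to sum to $\mathbb I$. For real parameters
$\phi=(\theta,\gamma,\alpha)$, put $L_\theta=\sum_k\theta_kP_k$,
$H_\gamma=\sum_j\gamma_jQ_j$, and
\begin{align*}
\rho_\alpha&=\rho_0+\sum_{k\le j}(e^{\alpha_{kj}}-1)
 \big(P_k\rho_0P_j+(1-\delta_{kj})P_j\rho_0P_k\big),\\
\tilde\rho_\phi&=e^{\frac12L_\theta+\frac i2H_\gamma}\,\rho_\alpha\,
 e^{\frac12L_\theta-\frac i2H_\gamma}.
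\end{align*}

All the stochastic calculus needed for the theorem is in the following
textbook formula (see, e.g., \cite{Protter}).

\begin{lemma}\label{lem:exp}
Let $c\in\mathbb C$ and let $g$ be a real continuous adapted process.
If a continuous adapted complex process $x$ satisfies
$dx_t=x_t(c\,dt+g_t\,dW_t)$, then $x_t=x_0e^{X_t}$, where
\[
X_t=ct+\int_0^tg_u\,dW_u-\frac12\int_0^tg_u^2\,du.
\]
\end{lemma}
\begin{proof}
By It\^o's formula, $U=e^{-X}$ satisfies
$dU=U\big((g^2-c)\,dt-g\,dW\big)$. Hence
$d(xU)=U\,dx+x\,dU-g^2xU\,dt=0$.
\end{proof}

We turn to the theorem of Ramadan, Amini and Mason.

\begin{theorem}\label{thm:main}
Assume $L=L^\dagger$ and $[H,L]=0$. Let $\rho_t$ be any solution of
\eqref{eq:filter}, with any $\rho_0\in S$, and define $\phi(t)$ by
\begin{gather*}
\theta_k(t)=-(1+\eta)\lambda_k^2t+2\sqrt\eta\,\lambda_kY_t,\\
\gamma_j(t)=-2\beta_jt,\qquad
\alpha_{kj}(t)=(1-\eta)\lambda_k\lambda_jt.
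\end{gather*}
Then, almost surely, for all $t\ge0$ we have
$\Tr\tilde\rho_{\phi(t)}>0$ and
\[
\rho_t=\tilde\rho_{\phi(t)}\big/\Tr\tilde\rho_{\phi(t)}.
\]
\end{theorem}
\begin{proof}
Choose an orthonormal basis that diagonalizes all the $P_k$ and $Q_j$,
and write $Le_a=\ell_ae_a$, $He_a=h_ae_a$. Fix $a,b$ and set
\[
c=-i(h_a-h_b)-\tfrac12(\ell_a-\ell_b)^2,\qquad
s=\sqrt\eta\,(\ell_a+\ell_b).
\]
We first write out the claimed formula in this basis. By definition,
$L_{\theta(t)}=2\sqrt\eta\,Y_tL-(1+\eta)tL^2$, $H_{\gamma(t)}=-2tH$ and
$\rho_{\alpha(t)}^{ab}=e^{(1-\eta)\ell_a\ell_bt}\rho_0^{ab}$. (If all
the $P_k$ annihilate $e_a$, or all annihilate $e_b$, both sides of the
last identity equal $\rho_0^{ab}$.) Multiplying the three factors of
$\tilde\rho_{\phi(t)}$ gives
\begin{equation}
\tilde\rho_{\phi(t)}^{\,ab}=\rho_0^{ab}\,e^{(c-s^2/2)t+sY_t}.
\label{eq:target}
\end{equation}

Now the $(a,b)$ entry of \eqref{eq:filter} is
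\begin{equation}
d\rho_t^{ab}=\rho_t^{ab}\big(c\,dt+(s-m_t)\,dW_t\big).
\label{eq:entry}
\end{equation}
The process $s-m$ is real, continuous and adapted, so
Lemma~\ref{lem:exp} gives $\rho_t^{ab}=\rho_0^{ab}e^{X_t}$. Expanding
the square and using \eqref{eq:Y},
\begin{align}
X_t&=ct+\int_0^t(s-m_u)\,dW_u-\frac12\int_0^t(s-m_u)^2du\nonumber\\
&=(c-s^2/2)t+sY_t-N_t,\label{eq:square}
\end{align}
where $N_t=\int_0^tm_u\,dW_u+\frac12\int_0^tm_u^2\,du$ does not depend
on $a,b$. Comparing with \eqref{eq:target}, we get
$\tilde\rho_{\phi(t)}=e^{N_t}\rho_t$. Taking the trace yields
$\Tr\tilde\rho_{\phi(t)}=e^{N_t}>0$, and the result follows.
\end{proof}

\section{Discussion}\label{sec:disc}
\subsection{Comparison with earlier proofs}
The proof in \cite{RAM} requires the Zakai equation, its Stratonovich
form, a tangent space computation and an invariance argument. It also
assumes that the partial derivatives of $\phi\mapsto\tilde\rho_\phi$
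are linearly independent. None of these is used above. The last
assumption is a real restriction: if $[P_k,\rho_0]=0$ for some $k$, as
happens for $\rho_0=\mathbb I/n$, then
\[
\frac{\partial\tilde\rho_\phi}{\partial\theta_k}
=P_k\tilde\rho_\phi P_k
=\frac{\partial\tilde\rho_\phi}{\partial\alpha_{kk}}.
\]

The entrywise linear route of \cite{BBJ} has two stochastic steps. The
first is Lemma~\ref{lem:exp}, applied to the Zakai equation with $Y$ in
place of $W$. The second shows that a given solution of
\eqref{eq:filter} is the normalized solution of the Zakai equation. One
can do this with It\^o's quotient rule and a uniqueness theorem for
\eqref{eq:filter}. Alternatively, one can solve an auxiliary scalar
equation and check that its solution times $\rho_t$ satisfies the Zakai
equation, as in \cite[Section 3]{Kol}. Our proof keeps the first step
and replaces the second by the algebraic identity \eqref{eq:square}.
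The saving here is one step of an already short argument.

Checking a candidate, as in \cite[Section 6.2]{BBB} and
\cite[Proposition 5]{BH}, likewise requires the quotient rule, and then
uniqueness to identify the candidate with a given solution. In
\cite[Propositions 2 and 3]{SER}, the state is described by three
families of variables: the diagonal entries, the phases, and the ratios
$|\rho^{ab}|^2/(\rho^{aa}\rho^{bb})$. Equation \eqref{eq:entry} treats
them together. Since we never divide by an entry, vanishing entries
need no separate discussion.

\subsection{Existence and uniqueness}
Theorem~\ref{thm:main} holds for every solution, so its proof did not
need well-posedness of \eqref{eq:filter}. This known fact can instead
be recovered from the same computation. Let $r(t,y)$ be the matrix
given by \eqref{eq:target} with $y\in\mathbb R$ in place of $Y_t$. Put
$s_a=2\sqrt\eta\,\ell_a$ and
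\[
z(t,y)=\Tr r(t,y)=\sum_a\rho_0^{aa}e^{s_ay-s_a^2t/2}>0,
\]
and let $\mu=\partial_y\log z$. For perfect detection, the scalar
equation below appears in \cite[Section 2.2]{BBJ}.

\begin{corollary}
Assume $L=L^\dagger$ and $[H,L]=0$. For every $\rho_0\in S$, equation
\eqref{eq:filter} has exactly one solution, up to
indistinguishability. It is $\rho_t=r(t,Y_t)/z(t,Y_t)$, where
\begin{equation}
dY_t=\mu(t,Y_t)\,dt+dW_t,\qquad Y_0=0.\label{eq:scalar}
\end{equation}
\end{corollary}
\begin{proof}
The functions $\mu$ and $\partial_y\mu$ are the mean and the variance
of the numbers $s_a$ under the probability weights $r^{aa}/z$. They are
therefore bounded, and Picard iteration shows that \eqref{eq:scalar}
has a unique solution, which is adapted. By Theorem~\ref{thm:main},
every solution of \eqref{eq:filter} has the stated form with
$m_t=\mu(t,Y_t)$, so its observation process solves
\eqref{eq:scalar}. This proves uniqueness.

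Conversely, let $Y$ solve \eqref{eq:scalar} and put
$\rho_t=r(t,Y_t)/z(t,Y_t)$, so that again $m_t=\mu(t,Y_t)$. We have
$\rho_t\in S$, because
\[
\rho_{\alpha(t)}=\sum_{p\ge0}\frac{((1-\eta)t)^p}{p!}\,
L^p\rho_0L^p\ge0.
\]
Since $\partial_tz+\frac12\partial_y^2z=0$, It\^o's formula gives
\[
d\log z(t,Y_t)=m_t\,dY_t-\tfrac12m_t^2\,dt=dN_t.
\]
As $z(0,0)=1$, it follows that $z(t,Y_t)=e^{N_t}$. By
\eqref{eq:square}, $\rho_t^{ab}=\rho_0^{ab}e^{X_t}$, and this process
satisfies \eqref{eq:entry} by It\^o's formula.
\end{proof}

\section{Conclusions and future works}\label{sec:concl}
For a Hermitian coupling operator commuting with the Hamiltonian, we
obtained the exact solution of the finite dimensional filter from the
scalar exponential formula and the condition $\Tr\rho_t=1$. The
argument covers all initial states, degenerate spectra and all
efficiencies $0<\eta\le1$. A control Hamiltonian that does not commute
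with $L$ couples the entries, and the proof then no longer applies. It
would be interesting to use the exponentials \eqref{eq:target} as
integrating factors in that setting, to estimate the error of reduced
filters under feedback.

\section*{Appendix}
Besides the exact solution, \cite{RAM} states a bound on the mean
residual norm $e_t$ of a projection filter
\cite[Theorem IV.2]{RAM}. It is independent of
Theorem~\ref{thm:main}. We do not reprove it, because it fails in the
stated generality. With $\sigma_x,\sigma_y,\sigma_z$ the Pauli
matrices, take $\eta=1$ and
\[
L=\sigma_z\otimes\mathbb I,\quad H=\mathbb I\otimes\sigma_z,\quad
\rho_0=\tfrac14\,\mathbb I\otimes(\mathbb I+\sigma_x).
\]
Then $-i[H,\rho_0]=\frac12\mathbb I\otimes\sigma_y$ has Frobenius norm
one, and the bound reads $e_t\le1$. By
\cite[Proposition IV.1]{RAM}, the total residual is
\[
\Omega(t)=\tfrac12e^{-2t}\operatorname{diag}(e^{2Y_t},e^{-2Y_t})
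\otimes\sigma_y.
\]
The mean defining $e_t$ is taken under a measure for which $Y$ is a
Wiener process. Hence, for $t>0$,
\[
e_t=e^{-2t}\,\mathbb E\sqrt{\cosh4Y_t}
>e^{-2t}\,\mathbb E\cosh2Y_t=1.
\]
The step that fails in \cite{RAM} is the exchange of an expectation
with a maximum.

\end{document}
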